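# Infinitely Wide Neural Networks Remember Their Bottlenecks: the Function Space Determines the Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep ReLU networks in which infinitely wide layers alternate with finite bottlenecks are described in function space by a regularization functional $P$. These networks are universal approximators once the bottlenecks are as large as the input, so one might expect further bottleneck neurons to change only constants. We prove the opposite. For two or more inputs, the set on which $P$ is finite determines the number of bottlenecks, their dimensions and their order. The only exception is that everything behind a one-dimensional bottleneck collapses to a shallow network. On $N$ training points in the plane, one missing bottleneck neuron can increase the cost by a power of $N$, however many further bottlenecks of the smaller size are added. We also show that $T$ tasks with $p$ features each can require $Tp$ bottleneck neurons when they are learned jointly.

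## 1 Introduction

Heiss, Teichmann and Wutte (2021) study compositions of shallow ReLU neural networks (NNs), called *stacks*, trained with weight decay. When the hidden layer of every stack is sufficiently wide, the optimal networks minimize $L+\lambda P$, where $L$ is the training loss and $P$ is an explicit functional. All that remains of the architecture is the list $d=(d_1,\dots,d_r)$ of the *bottleneck dimensions* between the stacks.

How much of this list can be seen in function space? There are reasons to expect very little. Bottlenecks of the size of the input already give a dense set of functions. By the superposition theorem of Kolmogorov (1957), every continuous function on the square is a composition of two additive models with a five-dimensional bottleneck. Moreover, a two-dimensional input traces out only a surface, however large the bottleneck is.

We show that the whole list can nevertheless be recovered, already from scalar functions of two variables. For example, the architectures $(7,9)$ and $(9,7)$ each represent a function that the other cannot represent at finite cost. The architecture $(100)$ represents a function that $(99,\dots,99)$ cannot represent at any depth.

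### 1.1 Related Work

Function spaces of compositions with finite intermediate dimensions were introduced by Heiss et al. (2021) and by Parhi and Nowak (2022). Nakhleh and Nowak (2026) and Ongie and Parhi (2026) develop spaces in which all widths are unrestricted. Nakhleh and Nowak prove that depth does not enlarge the space for univariate inputs. The exceptional cases in Corollary 4 are an instance of this phenomenon.

Ongie et al. (2020) and Parkinson et al. (2024) separate one hidden layer from two in terms of norm. Safran (2026) separates all adjacent depths in terms of the number of neurons, as the input dimension grows. These results do not compare bottleneck dimensions. The rank obstructions of Jacot (2023) do, but only below the input and output dimensions. We know of no earlier result that distinguishes the function spaces of two bottleneck dimensions above this range, or of two orderings of such dimensions.

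Our proof borrows two ideas. Comparing the information content of functions of $p$ and of $p-1$ variables goes back to the work of Vitushkin (1954) on Hilbert's 13th problem. There the target has $p$ variables, whereas ours has two for every $p$. Removing layers one at a time follows round elimination in communication complexity (Miltersen et al., 1998). Safran (2026) also removes layers by restricting to a small copy of the target, which he chooses to avoid the finitely many kinks of a layer. Our layers have infinitely many kinks, so we need a different argument.

### 1.2 Contribution

- We give a necessary condition for one function space to contain another, and prove a polynomial gap in cost whenever it fails (Theorem 3).
- We determine exactly when two architectures have the same function space. For containing architectures that first widen and then narrow, we determine all inclusions (Corollary 4).
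- We show that the bottleneck dimensions needed by different tasks can add up, even on a common two-dimensional input (Proposition 6).

## 2 Setting and Notation

Let $\Omega=[0,1]^{d_{\rm in}}$, let $\sigma$ be the ReLU, and let $|\cdot|$ be the Euclidean norm. The bottleneck activation $\tilde\sigma$ is fixed and is either the identity or the element-wise ReLU.

A *stack* is a map $h:\mathbb R^p\to\mathbb R^{p'}$ of the form
$$h(z)=c+\int w\,\sigma(\langle v,z\rangle+b)\,d\mu(v,b,w),$$
where $\mu$ is a positive measure of finite *mass* $\int|w|\,|(v,b)|\,d\mu$. Its cost $P_1(h)$ is the infimum of $|c|^2+2\cdot\text{mass}$ over all representations.

**Definition 1.** An *architecture* is a list $d=(d_1,\dots,d_r)$ of positive integers, $r\ge0$. We set $d_0=d_{\rm in}$ and $d_{r+1}=d_{\rm out}$. A *$d$-network* is a map
$$h_r\circ\tilde\sigma\circ h_{r-1}\circ\dots\circ\tilde\sigma\circ h_0$$
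with stacks $h_t:\mathbb R^{d_t}\to\mathbb R^{d_{t+1}}$. Let $P_d(f)$ be the infimum of $\sum_tP_1(h_t)$ over all $d$-networks that agree with $f$ on $\Omega$, and let
$$\mathcal F_d=\{f:\Omega\to\mathbb R^{d_{\rm out}}\mid P_d(f)<\infty\}.$$

This is the functional of Heiss et al. (2021) in its formulation by measures, restricted to $\Omega$ and with the identity as link function.

### 2.1 Comparing Architectures

**Definition 2.** For $d=(d_1,\dots,d_r)$ and $e=(e_1,\dots,e_s)$, we write $d\preceq e$ if there are indices $i_1<\dots<i_r$ with $d_t\le e_{i_t}$ for all $t$. The *reduction* $d^{\rm red}$ is obtained by deleting all entries behind the first entry equal to $1$, if there is one. We call $d$ *reduced* if $d=d^{\rm red}$.

If $d\preceq e$ and $e\preceq d$, then the lists have equal length, and hence $d=e$.

## 3 Characterizing the Function Spaces

**Theorem 3.** *Let $d_{\rm in}\ge2$, let $d_{\rm out}\ge1$, and let $d$ be reduced.*

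1. *There is a function $f_d\in\mathcal F_d$ such that $f_d\notin\mathcal F_e$ for every architecture $e$ with $d\not\preceq e$.*
2. *If $d\not\preceq e$, there is $c>0$ such that the following holds for all large $N$. There are at most $N$ labeled points in $\Omega$ that are interpolated by a function with $P_d\le1$, while every function that fits all labels up to $N^{-1/c}$ has $P_e\ge N^c$.*

*Proof.* See Appendices A.1–A.5. The idea is as follows. One input coordinate selects an address $a^1$, and the other holds digits $k_1,\dots,k_r$ at decreasing scales. Stack $t$ looks up the next address $a^{t+1}=A_t(a^t,k_t)$ in a random table. This table is about as large as a stack with $d_t$ inputs can afford. We show that stacks with fewer inputs cannot store it, and that a stack with more inputs still performs at most one look-up. ∎

We call a list *unimodal* if it is first non-decreasing and then non-increasing.

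**Corollary 4.** *Let $d_{\rm in}\ge2$.*

1. *For all architectures, $\mathcal F_d=\mathcal F_e$ if and only if $d^{\rm red}=e^{\rm red}$.*
2. *If $(d_{\rm in},e_1,\dots,e_s,d_{\rm out})$ is unimodal, then $\mathcal F_d\subseteq\mathcal F_e$ if and only if $d^{\rm red}\preceq e$.*

*For $d_{\rm in}=1$, all the spaces $\mathcal F_d$ coincide.*

*Proof.* See Appendix A.6. ∎

Heiss et al. (2021) show that bottleneck dimensions depending on $N$ suffice to reach the optimum. By Theorem 3, some dependence on $N$ is unavoidable, even for interpolating within a factor $N^{o(1)}$ of the optimal cost.

**Remark 5 (Superpositions).** For $d=(p)$, the proof uses $e_l<p$ only to apply Lemma 7 with the exponent for fewer than $p$ variables. That lemma can be applied to each coordinate separately. So the proof also covers stacks of any size whose coordinates each depend on fewer than $p$ variables. Hence, for every $p\ge3$, some function of *two* variables in $\mathcal F_{(p)}$ is not a finite superposition, in any arrangement, of stacks of $p-1$ variables.

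## 4 Discussion of Multi-task Learning

The bottlenecks hold the representation that the tasks share. If each of $T$ tasks can be learned with $p$ features at cost at most $1$, then running the networks in parallel gives $P_{(Tp)}\le T$. For planar inputs, two shared features already retain all information about the input. Nevertheless, the parallel solution can be the smallest one of bounded cost.

**Proposition 6.** *Let $\tilde\sigma$ be the identity, $d_{\rm in}\ge2$, $d_{\rm out}=T$, and $e_1+\dots+e_s<Tp$. There is $c>0$ such that for all large $N$ there are $T$ tasks on at most $N$ common inputs with the following properties. Each task is interpolated by a scalar function with $P_{(p)}\le1$, and every joint interpolant has $P_e\ge N^c$.*

*Proof.* See Appendix A.7. ∎

The experiments of Heiss et al. (2021) use $d_{\rm in}=1$, once with bottleneck dimension $1$ and once with $2048$. By Corollary 4, this is the only input dimension for which these two choices have the same function space.

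## 5 Conclusion

The infinite-width limit of a stacked NN retains the entire ordered list of its bottleneck dimensions, up to the first bottleneck of dimension one. On finite data, the differences appear as polynomial gaps in the regularization cost.

Our targets are worst-case constructions, and we have not optimized the exponents. We also leave open which inclusions hold when $d\preceq e$ but $e$ narrows and then widens again, as for $d=(5,5)$ and $e=(9,4,9)$.

## A Proofs

For a stack $h$, let $V(h)$ be the infimum of $\int|w||v|\,d\mu$ over all representations. We use four elementary facts.

- **(V1)** $\operatorname{Lip}(h)\le V(h)\le P_1(h)/2$.
- **(V2)** $V$ is a seminorm. It is invariant under translations of the argument and of the value, and under the rescaling $h\mapsto\alpha h(\cdot/\alpha)$ for $\alpha>0$. For linear $D$ we have $V(h\circ D)\le\|D\|V(h)$. Affine maps are stacks.
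- **(V3)** Given $M$ points of $\mathbb R$ with spacing at least $\Lambda$, any values of norm at most $H$ are interpolated by a piecewise linear stack with $V\le4MH/\Lambda$.
- **(V4)** Suppose $V(h)=O(1)$ and $h=O(1)$ at some point of a fixed cube. Then $h$ agrees on this cube with a stack of mass $O(1)$ and without output bias. Indeed, neurons whose hyperplanes meet the cube have $|b|=O(|v|)$, and the rest of $h$ is a bounded affine function on the cube.

A network has *size* $R$ if all its stacks satisfy $V\le R$. Rescaling all stacks as in (V2) rescales the network, because $\tilde\sigma$ is positively homogeneous.

For Theorem 3 it suffices to treat $d_{\rm in}=2$ and $d_{\rm out}=1$. The target can ignore further inputs and set further outputs to zero. Restricting a competing network to two inputs and one output does not increase its size.

### A.1 What a Single Stack Can Store

**Lemma 7.** *Let $g:\mathbb R^p\to\mathbb R^{p'}$ be a stack with $V(g)\le R$, and let $0<\beta\le R$. For every ball there is a stack $\tilde g$ with at most $C(p,p')(R/\beta)^{2p/(p+1)}$ neurons such that $g-\tilde g$ is $\beta$-Lipschitz on this ball.*

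*Proof.* Siegel (2023, Theorem 3) proves the following. For a signed measure $\mu$ on $S^{p-1}\times[-1,1]$, the function $\int\sigma(\langle v,\cdot\rangle+b)\,d\mu$ can be approximated by $n$ neurons with error at most $C(p)\|\mu\|_{\rm TV}\,n^{-1/2-1/(2p)}$ in $W^{1,\infty}$ of the unit ball.

By (V2), we may assume that our ball is the unit ball. The neurons with $|b|\ge|v|$ sum to an affine function on it. Apply Siegel's theorem to each coordinate of the remainder. ∎

The next lemma has the matching exponent. It is a form of the Sobolev embedding of Mao, Siegel and Xu (2024). We include a proof, based on the Radon representation of Ongie et al. (2020), because we need a constant that does not depend on the ball.

Write $[n]=\{0,\dots,n-1\}$. Fix a smooth function $\chi$ that equals $1$ on $[-\frac14,\frac14]^p$ and is supported in $(-\frac12,\frac12)^p$.

**Lemma 8.** *Let $A_\nu\in\mathbb R^{p'}$ satisfy $|A_\nu|\le Q^{-(p+1)/2}$ for $\nu\in[Q]^p$. On every ball, $\sum_\nu A_\nu\chi(\cdot-\nu)$ agrees with a stack with $V\le C(p,p')$.*

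*Proof.* We may take $p'=1$ and, by (V2), consider $g(x)=Q^{-1}\sum_\nu A_\nu\chi(Qx-\nu)$. For each integer $j\ge0$, the functions $g$ and $x_ig$ have $H^j$-norm $O(Q^{j-(p+3)/2})$. Cauchy–Schwarz between $j=0$ and $j=p+3$ shows that their $H^{(p+3)/2}$-norms are $O(1)$.

Fourier inversion in polar coordinates gives
$$g(x)=c_p\int_{S^{p-1}}G_\omega(\langle\omega,x\rangle)\,d\omega,\qquad G_\omega(u)=\int_{\mathbb R}|\rho|^{p-1}\hat g(\rho\omega)\,\mathrm e^{\mathrm i\rho u}\,d\rho .$$
Put $m_\omega(\rho)=|\rho|^{p+1}\hat g(\rho\omega)$. Cauchy–Schwarz and Plancherel give $\|G_\omega''\|_{L^1}\le C\|m_\omega\|_{H^1}$, and
$$\int_{S^{p-1}}\|m_\omega\|_{H^1}^2\,d\omega\le C\int_{\mathbb R^p}(1+|\xi|)^{p+3}\big(|\hat g|^2+|\nabla\hat g|^2\big)\,d\xi=O(1).$$
On any interval $[u_0,u_1]$,
$$G_\omega(u)=G_\omega(u_0)+G_\omega'(u_0)\sigma(u-u_0)+\int_{u_0}^{u_1}G_\omega''(b)\sigma(u-b)\,db.$$
Here $|G_\omega'(u_0)|\le\|G_\omega''\|_{L^1}$, since $G'_\omega$ vanishes at infinity. Integrating over $\omega$ proves the claim. ∎

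### A.2 Definition of the Target

Fix a reduced $d$ and an $e$ with $d\not\preceq e$. In particular $r\ge1$. Let $R$ be a large integer. Lemma 10 will choose positive integers $\kappa_t,n_t$ for $1\le t\le r$, independently of $R$. Constants in $O(\cdot)$ may depend on $d$, $e$ and these integers, but not on $R$. Put
$$q_t=R^{\kappa_t},\quad q_{r+1}=R,\quad \mathcal A_t=[q_t]^{d_t},\quad \varepsilon_t=q_t^{-(d_t+1)/2}q_{t+1}^{-6},\quad \Delta_t=\varepsilon_t\cdots\varepsilon_r,$$
where $\mathcal A_{r+1}=[R]$ and $\Delta_{r+1}=1$. Define
$$Y_{r+1}=\{0\},\qquad Y_t=\{k+\varepsilon_ty\mid k\in[n_t],\ y\in Y_{t+1}\}.$$
For large $R$, these representations are unique, $0\in Y_t\subset[0,n_t)$, and $\#Y_t=n_t\cdots n_r$.

Given tables $A_t:\mathcal A_t\times[n_t]\to\mathcal A_{t+1}$, define $F_t:\mathcal A_t\times Y_t\to\mathbb R$ by
$$F_{r+1}(a,0)=a,\qquad F_t(a,k+\varepsilon_ty)=\varepsilon_tF_{t+1}(A_t(a,k),y).\tag{1}$$

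We compare $F_t$ with the final part of an $e$-network whose bottleneck biases may depend arbitrarily on the address $a$.

**Definition 9.** Let $1\le j\le s+1$, and let $\mathcal S$ and $Y\subset\mathbb R$ be finite. A *$j$-tail* on $\mathcal S\times Y$ is given by
$$z_j(a,y)=\psi(y)+\gamma_j(a),\qquad z_{l+1}(a,y)=g_l\big(\tilde\sigma(z_l(a,y))\big)+\gamma_{l+1}(a)\quad(j\le l\le s).$$
Here $\psi:Y\to\mathbb R^{e_j}$ is $R^j$-Lipschitz, the $g_l:\mathbb R^{e_l}\to\mathbb R^{e_{l+1}}$ are stacks with $V\le R$, and the *offsets* $\gamma_l(a)\in\mathbb R^{e_l}$ are arbitrary. Its output is $z_{s+1}$.

By (V1), every $z_l(a,\cdot)$ is $R^l$-Lipschitz.

### A.3 Proof of the Lower Bound

Let $\tau=1/(4(r+2))$.

**Lemma 10.** *There are integers $\kappa_t,n_t$ and, for every large $R$, tables $A_t$ with the following property. Suppose that*
$$1\le t\le r,\qquad(d_t,\dots,d_r)\not\preceq(e_j,\dots,e_s),\qquad\mathcal S\subseteq\mathcal A_t,\qquad\#\mathcal S\ge\#\mathcal A_t/R.$$
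*Then no $j$-tail is uniformly within $(t+1)\tau\Delta_t$ of $F_t$ on $\mathcal S\times Y_t$.*

*Proof.* We use downward induction on $t$, so all objects with larger index are already fixed. Write $q,n,\varepsilon$ for $q_t,n_t,\varepsilon_t$, and put
$$\zeta=\Delta_{t+1}R^{-2s-2},\qquad\eta=\Delta_{t+1}R^{-s-1},\qquad B=\frac{Rq_{t+1}^6}{\zeta},\qquad\Theta=(3B)^{\#Y_{t+1}\cdot\max_le_l}.$$
These numbers depend neither on $\kappa_t$ nor on $n$, and $B$ and $\Theta$ grow polynomially in $R$. Fix $\kappa_t$ such that, for large $R$,
$$q^{1/d_t}\ge R^2B^2\,\Theta\,\#\mathcal A_{t+1}.\tag{2}$$
Let $m=q^{d_t}/R$. It suffices to consider $\#\mathcal S=m$. The constant $n$ is chosen in Step 2.

Given $j$, we define an index $i$.

- If $t=r$, let $i=s+1$.
- If $t<r$, let $i$ be the first index in $\{j,\dots,s\}$ with $e_i\ge d_t$, and let $i=s$ if there is none.

In both cases $e_l<d_t$ for $j\le l<i$. If $t<r$, we also have
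$$(d_{t+1},\dots,d_r)\not\preceq(e_{i+1},\dots,e_s).\tag{3}$$

*Step 1: Passing to few neurons.* Consider any $j$-tail on $\mathcal S\times Y_t$. Use Lemma 7 to replace the stacks $g_l$ with $j\le l<i$, taking $\beta=\varepsilon\zeta$. If $j\le i\le s$, also replace $g_i$, taking $\beta=\zeta$. We make these replacements in order, each on a ball that contains the old and the new inputs of the stack. Denote the new states by $\tilde z_l$, and adjust the offsets so that $\tilde z_l(a,0)=z_l(a,0)$.

Since $e_l\le d_t-1$, a stack with $l<i$ now has
$$O\Big((R/\varepsilon\zeta)^{2(d_t-1)/d_t}\Big)=O\big(q^{d_t-1/d_t}B^2\big)$$
neurons. Stack $i$ has $O(B^2)$ neurons. By (2), both numbers are at most $m$ for large $R$.

Let $E_l=\max|\tilde z_l-z_l|$. The new stacks are $2R$-Lipschitz on their balls. Hence $E_j=0$ and $E_{l+1}\le2RE_l+\varepsilon\zeta R^ln$ for $j\le l<i$. This gives
$$E_l=O(R^{l-1}\varepsilon\zeta)\qquad(j\le l\le i).\tag{4}$$

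We now assign a *type* to every cell $(a,k)\in\mathcal S\times[n]$.

If $t=r$, the type is the element of $[R]$ nearest to $\tilde z_{s+1}(a,k)/\varepsilon$, with ties broken downward.

If $t<r$, define the *profile* of the cell by
$$Z_{a,k}(y)=\frac{z_{i+1}(a,k+\varepsilon y)-z_{i+1}(a,k)}{\varepsilon},\qquad y\in Y_{t+1},$$
and define $\tilde Z_{a,k}$ in the same way from $\tilde z_{i+1}$. For $j=s+1$ the two coincide. Otherwise (4) gives
$$|\tilde Z_{a,k}-Z_{a,k}|\le4RE_i/\varepsilon+\zeta R^in_{t+1}=O(R^s\zeta)\le\eta.$$
The type is the array $\lfloor\tilde Z_{a,k}(y)/\eta\rfloor$, $y\in Y_{t+1}$, rounded in each coordinate. Since $|Z_{a,k}|\le R^{s+1}n_{t+1}$, its entries have absolute value at most $B$. So there are at most $\Theta$ types, and the profiles of cells of equal type differ by $O(\eta)$.

*Step 2: Counting the assignments of types.* In this step $C_0,C_1$ are integers that depend only on $e$. For any fixed $n$, we have $\#Y_t\le m$ once $R$ is large.

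The types are then determined by at most $C_0m$ real parameters: the values of $\psi$, the offsets, and the weights of the new stacks. Computing all types takes at most $C_0m^3$ sign tests, counting the ReLU evaluations and the comparisons needed for rounding. These tests can be arranged in $2s+1$ rounds. Once the outcomes of the earlier rounds are fixed, each tested quantity is a polynomial of degree at most $2s+1$ in the parameters.

By the bound of Warren (1968), $U$ polynomials of degree at most $D$ in $W$ variables realize at most $(CDU)^W$ sign vectors, where $C$ is absolute. We apply this round by round, as in Bartlett et al. (2019). There are also at most $(s+1)(Rm)^m$ choices of $j$ and $\mathcal S$, and $R\le m$. Therefore all possible pairs
$$(\mathcal S,\ \text{assignment of types to }\mathcal S\times[n])$$
belong to a list $\mathcal L$ with $\#\mathcal L\le m^{C_1m}$. This list does not depend on $A_t$.

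Fix $n=(C_1+1)\kappa_td_t+1$. Since $m\le R^{\kappa_td_t}$,
$$2^m\,\#\mathcal L\,R^{-nm}<1.\tag{5}$$

*Step 3: Choosing the table.* Draw the entries of $A_t$ independently and uniformly from $\mathcal A_{t+1}$. Suppose that some tail violates the claim.

If $t=r$, then (4) gives
$$|\tilde z_{s+1}(a,k)-\varepsilon A_r(a,k)|\le(r+2)\tau\varepsilon=\varepsilon/4.$$
Thus $A_r(a,k)$ is the type of $(a,k)$ for all $nm$ cells. For a fixed member of $\mathcal L$, this has probability $R^{-nm}$. By (5), some table avoids all these events.

Now let $t<r$. For a given type that occurs, let $\mathcal S'\subseteq\mathcal A_{t+1}$ be the set of values of $A_t$ on the cells of this type. We claim that
$$\#\mathcal S'<\#\mathcal A_{t+1}/R.\tag{6}$$

Let $\psi'$ be the profile of one cell of this type. It is $R^{i+1}$-Lipschitz. For each $a'\in\mathcal S'$, choose a cell $(a,k)$ of this type with $A_t(a,k)=a'$, and put
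$$\gamma'_{i+1}(a')=z_{i+1}(a,k)/\varepsilon,\qquad\gamma'_l(a')=\gamma_l(a)/\varepsilon\quad(l>i+1).$$
Together with the stacks $g_l(\varepsilon\,\cdot)/\varepsilon$ for $l>i$, this defines an $(i+1)$-tail on $\mathcal S'\times Y_{t+1}$.

With $Z_{a,k}$ in place of $\psi'$, its output would be $z_{s+1}(a,k+\varepsilon y)/\varepsilon$. By (1), this is within $(t+1)\tau\Delta_{t+1}$ of $F_{t+1}(a',y)$. Using $\psi'$ changes the output by $O(R^s\eta)\le\tau\Delta_{t+1}$. Hence (3) and the induction hypothesis imply (6).

For a fixed member of $\mathcal L$, there are at most $2^{\Theta\,\#\mathcal A_{t+1}}\le2^m$ ways to choose a set satisfying (6) for every type. For each choice, all $nm$ entries fall into their prescribed sets with probability at most $R^{-nm}$. By (5), some table again avoids all these events. ∎

The next lemma turns an ordinary network into a $1$-tail. It holds for every output dimension.

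**Lemma 11.** *Let $\mathcal A$ and $Y\subset[0,n]$ be finite, with $0\in Y$. Let $x_1<\dots<x_M$, where $M=K\,\#\mathcal A$, and let $a(1),\dots,a(M)$ consist of $K$ consecutive runs through $\mathcal A$. For every $e$-network $g$ of size $R$ on $\mathbb R^2$, there are a run and a $1$-tail on $\mathcal A\times Y$ such that*
$$|z_{s+1}(a(i),y)-g(y,x_i)|\le R^{s+1}n\,\#Y/K$$
*for all $i$ in this run and all $y\in Y$.*

*Proof.* Let $g_0$ be the first stack. For a single neuron, the function
$$x\mapsto\sigma(v_1y+v_2x+b)-\sigma(v_2x+b)$$
is monotone and takes values between $0$ and $v_1y$. So $x\mapsto g_0(y,x)-g_0(0,x)$ has total variation at most $Rn$. On some run, these variations, summed over $y\in Y$, are at most $Rn\,\#Y/K$.

Fix a point $x_*$ of this run. Put $\psi(y)=g_0(y,x_*)-g_0(0,x_*)$ and $\gamma_1(a(i))=g_0(0,x_i)$. Keep the remaining stacks, with zero offsets. They increase the error by a factor of at most $R^s$. ∎

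### A.4 Realizing the Target with Architecture $d$

**Lemma 12.** *There is a constant $C$ such that, for every large $R$, there are a set $X\subset\mathbb R^2$ with $\#X\le R^C$ and stacks $h_t:\mathbb R^{d_t}\to\mathbb R^{d_{t+1}}$, $0\le t\le r$, with the following properties.*

1. *All stacks satisfy $V(h_t)\le C$.*
2. *The points of $X$ and their images under every $h_t\circ\dots\circ h_0$ have norm at most $R^C$.*
3. *Every $e$-network of size $R$ differs from $h_r\circ\dots\circ h_0$ by more than $R^{-C}$ somewhere on $X$.*

*Proof.* Take the tables of Lemma 10. We encode addresses by
$$\iota_t(a)=\Big(n_ta_1,\ q_t^4\big(a_2+\tfrac{a_1}{4q_t}\big),\ a_3,\dots,a_{d_t}\Big)\quad(t<r),$$
$$\iota_r(a)=(n_ra_1,a_2,\dots,a_{d_r}),\qquad\iota_{r+1}(a)=a.$$
The first formula needs $d_t\ge2$, which holds because $d$ is reduced. For large $R$ we have $|\iota_t|\le q_t^6$.

Let $K=\lceil R^{s+2}/\Delta_1\rceil$, take $M$ and $a(i)$ as in Lemma 11 for $\mathcal A_1$, and put
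$$x_i=iMq_1^6,\qquad X=Y_1\times\{x_1,\dots,x_M\}.$$
Let $\alpha_t=\varepsilon_1\cdots\varepsilon_{t-1}$, and let $\mathbf u$ denote the first unit vector. For $(y,x_i)\in X$, write $y=\sum_t\alpha_tk_t$ with $k_t\in[n_t]$, and put $a^1=a(i)$ and $a^{t+1}=A_t(a^t,k_t)$. We construct the stacks so that bottleneck $t$ holds
$$z^t=y\,\mathbf u+\alpha_t\iota_t(a^t).\tag{7}$$

By (V3), there is a stack $\varphi_0$ with $V\le4$ and $\varphi_0(x_i)=\iota_1(a(i))$. So $h_0(y,x)=y\mathbf u+\varphi_0(x)$ gives (7) for $t=1$.

For $t<r$, let $D_t$ divide the second coordinate by $q_t^4$, and let $D_r$ be the identity. Put $\bar y=\sum_{l<t}\alpha_lk_l$. In the maximum norm, $D_tz^t/\alpha_t$ is within $\frac14$ of $\bar y\mathbf u/\alpha_t+\nu(a^t,k_t)$, where
$$\nu(a,k)=(n_ta_1+k,a_2,\dots,a_{d_t})\in[n_tq_t]^{d_t}.$$
The map $\nu$ is injective. There are $n_1\cdots n_{t-1}=O(1)$ values of $\bar y$. For $t>1$, the corresponding shifts $\bar y/\alpha_t$ are at least $1/(2\varepsilon_{t-1})>n_tq_t$ apart. Therefore
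$$\Phi_t=\sum_{\bar y}\sum_{a,k}\varepsilon_t\,\iota_{t+1}(A_t(a,k))\ \chi\big(\cdot-\bar y\mathbf u/\alpha_t-\nu(a,k)\big)$$
satisfies $\Phi_t(D_tz^t/\alpha_t)=\varepsilon_t\iota_{t+1}(a^{t+1})$. Its coefficients have norm at most $q_t^{-(d_t+1)/2}$. Apply Lemma 8 with $Q=n_tq_t$ for each $\bar y$. It shows that, on a ball containing all relevant points, we may replace $\Phi_t$ by a stack with $V=O(1)$.

For $t<r$, the second coordinate of $\iota_t(a)$ takes $q_t^2$ values with spacing at least $q_t^3/4$, and it determines $a_1$. By (V3), a stack $\varphi_t$ with $V\le16n_t$ maps it to $n_ta_1$. Define
$$h_t(z)=\alpha_t\Phi_t(D_tz/\alpha_t)+\big(z_1-\alpha_t\varphi_t(z_2/\alpha_t)\big)\mathbf u\quad(t<r),\qquad h_r(z)=\alpha_r\Phi_r(z/\alpha_r).$$
These stacks have $V=O(1)$ by (V2). They propagate (7), and the output is $\alpha_{r+1}a^{r+1}=F_1(a(i),y)$. All norms and cardinalities are polynomial in $R$.

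Finally, suppose that an $e$-network of size $R$ were within $\tau\Delta_1$ of these outputs on $X$. Lemma 11 would give a $1$-tail within $\tau\Delta_1+O(\Delta_1/R)\le2\tau\Delta_1$ of $F_1$ on $\mathcal A_1\times Y_1$. This contradicts Lemma 10. ∎

### A.5 Proof of Theorem 3

*Normalization.* Rescale the construction of Lemma 12 by $R^{-C}$, so that all points and their images lie in unit balls. By Carathéodory's theorem, we may replace each $h_t$ by a finite stack that has the same values at these finitely many points and satisfies $\sum|w||v|\le C+1$.

Next, translate each space $\mathbb R^{d_t}$ by a vector in $[3,4]^{d_t}$, chosen so that afterwards no neuron's hyperplane contains the origin. All points now lie in the cubes $[2,5]^{d_t}$, on which $\tilde\sigma$ is the identity.

Delete the output bias and all neurons that are affine on the cube. Among the remaining neurons, replace $\sigma(\ell)$ by $\sigma(-\ell)$ whenever the affine function $\ell$ is positive at the origin. As in (V4), the result has mass $O(1)$ and differs from $h_t$ on the cube by a bounded affine function. We restore this function with the neurons $\sigma(z_l-1)$, $1\le l\le d_t$, and $\sigma(z_1-2)$.

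The stacks $h_t$ now *vanish near the origin*, have no output bias, and have mass at most some $C'$ independent of $R$. We keep the notation $X$ for the transformed set. For $\theta,\rho\in(0,1]$, put
$$h_t^{\theta,\rho}(z)=\rho\,\theta^{t+1}h_t\big(z/(\rho\,\theta^t)\big).\tag{8}$$
These stacks have mass at most $\theta C'$. On $\rho X$, their $d$-network takes the previous values multiplied by $\rho\theta^{r+1}$. By Lemma 12 and (V2),

$$\begin{gathered}\text{every }e\text{-network of size }\theta^{r+1}R\text{ differs from this network}\\ \text{by more than }\rho\,\theta^{r+1}R^{-2C}\text{ somewhere on }\rho X.\end{gathered}\tag{9}$$

*Proof of part 2.* Take $\rho=1/5$, so that $\rho X\subset\Omega$. Fix $\theta$ with $2(r+1)\theta C'\le1$, and let $R=\lfloor N^{1/C}\rfloor$. The network (8) has $P_d\le1$. The claim follows from (9) and (V1) for sufficiently small $c$.

*Proof of part 1.* For $r=0$ there is nothing to prove. Otherwise, enumerate all pairs $(e^m,K_m)$ with $d\not\preceq e^m$ and $K_m\in\mathbb N$. Start with zero stacks. At stage $m\ge1$, add the stacks (8) for $e^m$ to the current ones. Call the resulting network $f^m$, and let $\delta_m$ be the error bound in (9).

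On $\Omega$, adding mass $\beta\le1$ to stacks of mass at most $1$ without output bias changes the network by $O(\beta)$. We can therefore choose the parameters in the following order.

1. Choose $\theta$ so small that the added masses are at most $2^{-m}$ and the network changes by at most $2^{-m}\delta_l$ for all $l<m$. This choice depends neither on $R$ nor on $\rho$.
2. Choose $R$ sufficiently large, with $\theta^{r+1}R\ge K_m$.
3. Choose $\rho\le1/5$ so small that the current stacks vanish on the cubes $[0,5\rho]^{d_t}$.

By the last choice, $f^m$ agrees with the network (8) on $\rho X$. The new stacks still vanish near the origin, so the construction can continue.

The masses are summable, so the limiting stacks define a function $f_d\in\mathcal F_d$. It satisfies $|f_d-f^m|\le\delta_m$ on $\Omega$. By (9), $f_d$ is not an $e^m$-network of size $K_m$ for any $m$. ∎

### A.6 Proof of Corollary 4

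We first show that a composition of stacks with one-dimensional input agrees with a single stack on every compact interval. Consider functions whose coordinates are differences $\varphi-\psi$ of Lipschitz convex functions. Since
$$\sigma(\varphi-\psi)=\max(\varphi,\psi)-\psi,$$
every neuron preserves this class, with bounds proportional to its mass. Integration shows that every stack preserves it. Conversely, a Lipschitz convex function on a compact interval is the restriction of a stack, because its second derivative is a finite measure.

This gives $\mathcal F_d\subseteq\mathcal F_{d^{\rm red}}$. The reverse inclusion follows by copying the scalar through the additional bottlenecks. The same argument settles $d_{\rm in}=1$.

Now let $d_{\rm in}\ge2$. If $\mathcal F_d=\mathcal F_e$, Theorem 3 gives $d^{\rm red}\preceq e^{\rm red}\preceq d^{\rm red}$. This proves part 1. Necessity in part 2 also follows from Theorem 3.

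For sufficiency, assume that $d$ is reduced, and take $0=i_0<\dots<i_{r+1}=s+1$ with $d_t\le e_{i_t}$. By unimodality, all bottlenecks between positions $i_t$ and $i_{t+1}$ have dimension at least $\min(d_t,d_{t+1})$. So they can hold either the input or the output of $h_t$. Let the last or the first stack of this block, respectively, compute $h_t$, and let the others copy.

Repeated application of $\tilde\sigma$ changes neither the input in $\Omega$ nor an activated bottleneck. When the final output is copied, we add a large constant and subtract it in the last stack. ∎

### A.7 Proof of Proposition 6

Again we may take $d_{\rm in}=2$. Let $q=R^\kappa$, where the integer $\kappa$ is chosen below. Put
$$\mathcal A=\{\tfrac1q,\tfrac2q,\dots,1\}^{T\times p},\qquad Y=\{0,\dots,p\},\qquad G_t(a,y)=\sum_{k=1}^p\sigma(y-k+a_{tk})$$
for the tasks $t=1,\dots,T$. Then
$$G_t(a,k)-G_t(a,k-1)=k-1+a_{tk}.\tag{10}$$

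Use the notation of Lemma 11 with $K=5qp(p+1)R^{s+1}$ and $x_i=iM$. Task $t$ has the label $G_t(a(i),y)$ at $(y,x_i)$. By (V3), it is interpolated by a $(p)$-network of size $O(1)$ whose bottleneck holds $(y-k+a(i)_{tk})_k$.

Suppose that an $e$-network of size $R$ interpolates all tasks. Lemma 11 gives a $1$-tail within $1/(5q)$ of $G$. Write
$$\xi_l^a(y)=z_l(a,y)-z_l(a,0).$$
By (10), the $q^{Tp}$ functions $\xi^a_{s+1}$ have pairwise distance at least $1/(10q)$ in the supremum norm on $Y$.

We bound their number by a covering argument. Fix a function $\xi:Y\to\mathbb R^{e_l}$ with $|\xi|\le pR^l$, and represent $g_l$ with $\int|w||v|\,d\mu\le2R$. For $\gamma\in\mathbb R^{e_l}$,
$$g_l(\gamma+\xi(y))-g_l(\gamma)=\int\!\!\int_0^1w\,\langle v,\xi(y)\rangle\,\mathbf 1\big[\langle v,\gamma+u\xi(y)\rangle+b>0\big]\,du\,d\mu.\tag{11}$$
As $\gamma$ varies, the indicators define subsets of the space of $(v,b,w,y,u)$. They are the positivity sets of an affine space of functions of dimension $e_l$, so they have VC dimension at most $e_l$.

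By Haussler (1995), under any probability measure, such a class has $(C/\beta)^{e_l}$ members that approximate every member up to a symmetric difference of measure $\beta$. Apply this to the normalization of $|w||v|\,d\mu$ times the uniform distributions of $y$ and $u$. It follows that the functions (11) are covered at accuracy $\delta\le1$ by $O((R^{l+1}/\delta)^{e_l})$ of them. Each of these is bounded by $pR^{l+1}$.

The function $\xi_1^a$ does not depend on $a$, and $\xi^a_{l+1}$ is (11) with $\xi=\xi_l^a$ and $\gamma=z_l(a,0)$. We cover one layer after the other. Each layer multiplies the previous error by at most $R$ and adds $\delta$. For $\delta=1/(qR^{s+1})$ and large $R$, the final error is below $1/(20q)$. Hence
$$q^{Tp}\le\big(R^{2s+3}q\big)^{e_1+\dots+e_s}.$$
Since $e_1+\dots+e_s<Tp$, this fails for $\kappa>(2s+3)Tp$.

Finally, rescale by $M^{-2}$, so that the inputs lie in $\Omega$. By (V4), the stacks for each task can be taken to have mass $O(1)$. Apply (8) with $\rho=1$ and a common small constant $\theta$. Each task then has $P_{(p)}\le1$, and no $e$-network of size $\theta^2R$ interpolates them jointly. The number of inputs is polynomial in $R$, so (V1) gives the claim. ∎
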